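\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\cpl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N\!N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\WL}[1]{d_{\mathrm{WL}}^{(#1)}}
\newcommand{\GW}[1]{d_{\mathrm{GW}}^{(#1)}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
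\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Higher order Weisfeiler-Lehman reaches Gromov-Wasserstein: universality at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chain neural networks (MCNNs) were introduced by Chen, Lim, M\'emoli, Wan and Wang, who proved that on compact sets they approximate every function that is continuous for the Weisfeiler-Lehman (WL) distance. That distance only bounds the Gromov-Wasserstein (GW) distance between Markov chain metric spaces from below, and the same authors conjectured that a higher order analogue closes the gap. We define WL distances and MCNNs of every order $r$, the original ones being the case $r=1$, and prove that these networks are universal \emph{for the GW distance itself}. We also determine their approximation error. On the class of all chains of diameter at most one and doubling dimension $D\geq2$, with any number of states and any kernel, the worst uniform error for $1$-Lipschitz functions is
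$\Theta(r^{-1/D}\min\{1,D/r\})$, with absolute constants. No architecture bounded by the $r$-dimensional WL test has a better rate. Finally, we prove the conjecture: the WL distance of order $r$, which is computable in polynomial time for fixed order and depth, converges to the GW distance. The rate is $r^{-1/2}$ up to logarithms, uniformly in the depth, and this exponent is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Weisfeiler-Lehman (WL) test and its higher order versions \cite{CFI} are the usual yardstick for the expressive power of graph neural networks. Chen, Lim, M\'emoli, Wan and Wang \cite{CLMWW} turned the first order test into a distance $\WL{k}$ between labeled Markov chains. Their universality theorem \cite[Theorem 4.3]{CLMWW} states that Markov chain neural networks (MCNNs) with $k$ layers are dense in $C(\K,\R)$ for each set $\K$ that is compact w.r.t.\ $\WL{k}$. The chains in $\K$ may have any number of states.

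This theorem only concerns functions that are blind to whatever the WL distance cannot see. The complete notion of comparison in \cite{CLMWW} is a Gromov-Wasserstein (GW) distance between Markov chain metric spaces (MCMSs), and that paper ends with the conjecture that a suitable higher order WL distance converges to it. One may then ask whether universality extends to all GW-continuous functions, and which order is needed for a given accuracy when the size of the input is unbounded.

\paragraph{New work and connections to related work.}
We answer both questions. We work with chains that carry both a label and a pseudo-distance. One distance $\GW{k}$ then specializes to the WL distance of \cite{CLMWW}, to the GW distance of \cite{CLMWW}, and to the classical GW distance \cite{Memoli}. Our main result, Theorem \ref{thm:main}, has two parts. First, higher order MCNNs approximate every uniformly continuous function on every totally bounded set, both notions being taken w.r.t.\ $\GW{k}$. The theorem of \cite{CLMWW} is the case of compact sets and vanishing pseudo-distances. Second, on the class $\M_D$ of all bounded chains of doubling dimension $D$, the networks $\NN_{k,r}$ of depth $k$ and order $r$ satisfy
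\begin{equation}\label{eq:rate}
\sup_{f\ 1\text{-Lipschitz}}\ \inf_{h\in\NN_{k,r}}\ \sup_{\M_D}|f-h|\ \asymp\ \epsilon(r,D):=r^{-1/D}\min\Big\{1,\frac Dr\Big\},
\end{equation}
with absolute constants. For $r\geq D$ this is $D\,r^{-1-1/D}$. It is smaller by a factor $D/r$ than the scale $r^{-1/D}$ at which $r$ points can cover the space. In Theorem \ref{thm:conv} we prove the conjecture of \cite{CLMWW}, with a rate that is optimal up to logarithms.

The theorem of \cite{CLMWW} has been transferred to message passing networks \cite{CLMWW2} and made uniform over all graphons \cite{Boker}, attributed graphons \cite{RJL} and sparse graph limits \cite{AGL}. We borrow from \cite{Boker,RJL} the idea of applying the Stone-Weierstrass theorem on a space of iterated measures. All these results stay at the level of the first order test. Higher order networks are known to be universal on graphs of bounded size \cite{Maron,KP,AL} and on graphon-signals with $L^p$ distances \cite{HJ}. To our knowledge, no sharp size-independent rate in terms of the order was known, even for metric measure spaces. The closest quantitative results concern the edit distance of $n$-vertex graphs. Dahan, Grohe, Neuen and Novotn\'y \cite{DGNN} show that WL dimension $O(\varepsilon^{-1}\log n)$, or $O(\varepsilon^{-1}v\log\varepsilon^{-1})$ for VC dimension $v$, separates graphs at edit distance $\varepsilon n^2$, and that dimension $\Omega(1/\varepsilon)$ is necessary. For fixed $\varepsilon<1/4$, dimension $\Omega(\log n)$ is necessary \cite{Edit}.

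Linearizing a quadratic assignment problem at a sample of matched points goes back to Arora, Frieze and Kaplan \cite{AFK}, and distances to sampled anchors are used as node features in \cite{YYL}. For metric measure spaces, Xu and Wu \cite{XW} compare laws of sampled distance matrices, and Hur, Khoo and Wang \cite{HKW} compare distance profiles w.r.t.\ $r$ reference points. The hierarchy of \cite{HKW} is the one closest to ours, and its squared values converge at rate $r^{-1/2}$. However, its limit is the bilinear relaxation of the GW distance, and its levels $r\geq 2$ are nonlinear programs in the coupling. Each level of our hierarchy is a recursion of ordinary transport problems, Markov kernels are allowed, and the limit is the GW distance itself.

All proofs are collected in the Appendix, where we credit the further tools that they use. The letters $c,C$ in estimates denote positive absolute constants, which we do not optimize.

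\section{Preliminaries}\label{sec:pre}
\subsection{Probability measures and optimal transport}
Let $\N=\{1,2,\dots\}$. For a complete separable metric space $Z$, let $\prob(Z)$ be the space of Borel probability measures with finite first moment, with the $\ell^1$-Wasserstein distance $\dW$. It is complete and separable, and it is compact if $Z$ is \cite[Chapter 6]{Villani}. Put $\prob^{\circ0}(Z):=Z$ and $\prob^{\circ(k+1)}(Z):=\prob(\prob^{\circ k}(Z))$. We write $\cpl(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$, and $\gamma(c)$ for $\int c\,d\gamma$. For maps $u,v$ from finite sets into $Z$ one has \cite[Lemma A.1]{CLMWW}
\begin{equation}\label{eq:push}
\dW(u_\#\alpha,v_\#\beta)=\min_{\gamma\in\cpl(\alpha,\beta)}\int d_Z(u(x),v(y))\,\gamma(dx\times dy).
\end{equation}

\subsection{Markov chains and the WL distance}
The notions in this subsection are from \cite{CLMWW}. A \emph{measure Markov chain} $\mX=(X,m^X_\bullet,\mu_X)$ consists of a finite set, a Markov kernel and a fully supported stationary distribution. A label function $\ell:X\to Z$ generates the maps
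\[
\mathfrak l^{(0)}_{(\mX,\ell)}:=\ell,\qquad
\mathfrak l^{(k)}_{(\mX,\ell)}(x):=\big(\mathfrak l^{(k-1)}_{(\mX,\ell)}\big)_\#m^X_x\in\prob^{\circ k}(Z).
\]
The \emph{WL distance} $\WL{k}$ between two labeled chains is the Wasserstein distance between their measures $(\mathfrak l^{(k)}_{(\mX,\ell)})_\#\mu_X$. For Euclidean labels and a Lipschitz map $\varphi$, the \emph{MCNN layer} $F_\varphi$ replaces $\ell$ by the label $x\mapsto\int\varphi\circ\ell\,dm^X_x$.

It will be convenient to use the following operator on functions $c:X\times Y\to\R$:
\[
(Tc)(x,y):=\min\{\nu(c):\nu\in\cpl(m^X_x,m^Y_y)\}.
\]
Its basic properties are listed in Lemma \ref{lm:T}.

\subsection{The GW distance between labeled MCMSs}
A \emph{labeled MCMS} is a triple $\bX=(\mX,d_X,\ell_X)$, where $\mX$ is a measure Markov chain, $d_X$ is a pseudo-distance on $X$, and $\ell_X:X\to\R^d$. We fix $d\geq1$ and let $\M$ be the collection of all labeled MCMSs. Given $\bX,\bY\in\M$, points $p=(x,y)$, $p'=(x',y')$ of $X\times Y$, and $\pi\in\prob(X\times Y)$, put
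\begin{gather*}
\Gamma(p,p'):=|d_X(x,x')-d_Y(y,y')|,\qquad c_\ell(p):=\|\ell_X(x)-\ell_Y(y)\|,\\
c_\pi:=c_\ell+\int\Gamma(p,\cdot)\,\pi(dp).
\end{gather*}

\begin{definition}[GW distance]
For $k\in\N$ let
\[
\GW{k}(\bX,\bY):=\min_{\gamma\in\cpl(\mu_X,\mu_Y)}\gamma(T^kc_\gamma),\qquad \GW{\infty}:=\sup_{k\in\N}\GW{k}.
\]
\end{definition}
This is the distance of \cite[Section 5]{CLMWW} with a label term added, as in the fused GW distance \cite{Vayer}.

\begin{example}[Three special cases]\label{ex:special}
The following identities are immediate from Lemma \ref{lm:T} and \eqref{eq:push}. If $d_X$ and $d_Y$ vanish, then $\GW{k}=\WL{k}$. If the labels vanish, then $\GW{k}$ and $\GW{\infty}$ are the distances denoted by $d^{(k)}_{\mathrm{GW}}$ and $d^{\mathrm{MCMS}}_{\mathrm{GW}}$ in \cite{CLMWW}. If moreover both kernels are $x\mapsto\delta_x$, then $T$ is the identity and $\GW{k}=\min_\gamma\iint\Gamma\,d\gamma\,d\gamma$ is the classical GW distance.
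\end{example}

\begin{proposition}\label{prop:pseudo}
For every $k\in\N\cup\{\infty\}$, $\GW{k}$ is a pseudo-distance on $\M$.
\end{proposition}

\begin{definition}[Chains of doubling dimension $D$]
For an integer $D\geq2$, let $\M_D$ consist of all $\bX\in\M$ with $\diam X\leq1$ and labels in $[0,1]^d$ that have the following property. For all $0<\sigma\leq\lambda$, every subset of $X$ of diameter at most $\lambda$ can be partitioned into at most $(5\lambda/\sigma)^D$ sets of diameter at most $\sigma$.
\end{definition}
The covering condition holds if each subset is a union of $2^D$ sets of at most half its diameter. By the usual volume bound, it also holds in every $D$-dimensional normed space. The size, the kernel and the stationary distribution are unrestricted.

\section{The WL distance of order $r$}\label{sec:WL}
As in the higher order WL test, we color $r$-tuples. Each entry of a tuple performs a random walk and observes its distances to the other entries, which stay fixed. Let $Z_r:=\R^d\times\R^r$, with the norm $\|(z,u)\|:=\|z\|+\frac1r\|u\|_1$.

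\begin{definition}[WL measure hierarchy of order $r$]
Let $k,r\in\N$ and $\bX\in\M$. For $a\in X^r$ and $1\leq j\leq r$, define $\ell_X^{a,j}:X\to Z_r$ by
\[
\ell_X^{a,j}(x):=\Big(\ell_X(x),\big(\mathbf 1_{i\neq j}\,d_X(a_i,x)\big)_{i=1}^r\Big).
\]
Let $\Sp_r:=(\prob^{\circ k}(Z_r))^r$, with the average of the coordinate distances, and let $\Sp_{i}:=\prob(\Sp_{i+1})$ for $0\le i<r$. The \emph{color} $\mathfrak t_X(a)\in\Sp_i$ of a tuple $a\in X^i$ is
\[
\mathfrak t_X(a):=\Big(\mathfrak l^{(k)}_{(\mX,\ell_X^{a,j})}(a_j)\Big)_{j=1}^r\quad\text{if }i=r,\qquad
\mathfrak t_X(a):=\mathfrak t_X(a,\bullet)_\#\mu_X\quad\text{if }i<r.
\]
We denote the color of the empty tuple by $\mathfrak L_{k,r}(\bX)\in\Sp_0$.
\end{definition}

\begin{definition}[WL distance of order $r$]
We set
\[
\WL{k,r}(\bX,\bY):=\dW\big(\mathfrak L_{k,r}(\bX),\mathfrak L_{k,r}(\bY)\big),\qquad \WL{\infty,r}:=\sup_{k\in\N}\WL{k,r}.
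\]
\end{definition}
These are pseudo-distances, and $\WL{k,1}=\WL{k}$. For $\bp=((a_1,b_1),\dots,(a_i,b_i))\in(X\times Y)^i$, let $V(\bp)$ be the distance between $\mathfrak t_X(a)$ and $\mathfrak t_Y(b)$. Thus $V(\emptyset)=\WL{k,r}(\bX,\bY)$. Lemma \ref{lm:T} and \eqref{eq:push} give
\begin{align}
V(p_1,\dots,p_r)&=\frac1r\sum_{j=1}^r(T^kc_j)(p_j),\quad\text{where }c_j:=c_\ell+\frac1r\sum_{i\neq j}\Gamma(p_i,\cdot),\label{eq:V1}\\
V(\bp)&=\min_{\gamma\in\cpl(\mu_X,\mu_Y)}\int V(\bp,p)\,\gamma(dp)\quad\text{if $\bp$ has length less than }r.\label{eq:V2}
\end{align}
So for chains with at most $n$ states, $n\ge2$, one computes $\WL{k,r}$ by solving $k\,n^{O(r)}$ transport problems of size $n$.

\begin{proposition}\label{prop:lower}
For all $k\in\N\cup\{\infty\}$ and $r\in\N$ we have $\WL{k,r}\leq\GW{k}$.
\end{proposition}

\subsection{Comparison with the higher order WL test}
We regard a finite metric space as an element of $\M$ by giving it the uniform measure, the kernel $x\mapsto\delta_x$ and the zero label.

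\begin{definition}\label{def:equiv}
Two finite metric spaces $X,Y$ are \emph{$r$-equivalent} if there is a family $\mathcal W$ of tuples of at most $r$ points of $X\times Y$ such that:
\begin{enumerate}
\item $\mathcal W$ contains the empty tuple and is closed under deleting entries;
\item $\Gamma(p,p')=0$ for any two entries $p,p'$ of a tuple in $\mathcal W$;
\item for each $\bp\in\mathcal W$ of length less than $r$, there is a bijection $\phi:X\to Y$ with $(\bp,(x,\phi(x)))\in\mathcal W$ for all $x\in X$.
\end{enumerate}
\end{definition}
Such a family is a winning strategy in the bijective $r$-pebble game. For $r\geq2$ it implies that the $(r-1)$-dimensional WL test, run for any number of rounds with distances as edge colors, does not distinguish $X$ from $Y$ \cite{CFI,Hella}. By \eqref{eq:V1}, \eqref{eq:V2} and downward induction on the length, $V$ vanishes on $\mathcal W$. Hence $r$-equivalent spaces satisfy $\WL{k,r}=0$ for all $k$. They can still be far apart, in terms of the quantity $\epsilon(r,D)$ from \eqref{eq:rate}.

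\begin{proposition}\label{prop:hard}
For all $r\geq1$ and $D\geq2$ there are $r$-equivalent finite metric spaces $\bX,\bY\in\M_D$ such that $\GW{k}(\bX,\bY)\geq c\,\epsilon(r,D)$ for every $k$.
\end{proposition}

\section{Higher order Markov chain neural networks}\label{sec:NN}
Choose Lipschitz maps $\varphi_1,\dots,\varphi_k,\theta_r,\dots,\theta_1$ between Euclidean spaces of matching dimensions, and a continuous real function $\psi$. For $a\in X^r$, let $u_j(a)$ be the label of the state $a_j$ in
$F_{\varphi_k}\circ\cdots\circ F_{\varphi_1}(\mX,\ell_X^{a,j})$. Put $H(a):=(u_1(a),\dots,u_r(a))$, and pool the entries one at a time:
\[
H(a_1,\dots,a_{i-1}):=\int_X\theta_i\big(H(a_1,\dots,a_{i-1},x)\big)\,\mu_X(dx),\qquad i=r,\dots,1.
\]
We call $\bX\mapsto\psi(H(\emptyset))$ an \emph{MCNN of depth $k$ and order $r$}, and write $\NN_{k,r}$ for the set of these functions. For $r=1$ they are exactly the $k$-layer MCNNs of \cite{CLMWW}. We let $\NN_{\infty,r}$ consist of the continuous functions of finitely many networks of order $r$ and arbitrary depths.

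The next statement reduces approximation to an inequality between distances.

\begin{proposition}\label{prop:SW}
Let $k,r\in\N$. Each $h\in\NN_{k,r}$ has the form $\tilde h\circ\mathfrak L_{k,r}$ with $\tilde h\in C(\Sp_0,\R)$. Conversely, let $\K\subseteq\M$ be such that $\mathfrak L_{k,r}(\K)$ is totally bounded, and let $f:\K\to\R$ satisfy
\[
|f(\bX)-f(\bY)|\leq\beta+L\,\WL{k,r}(\bX,\bY)\qquad\text{for all }\bX,\bY\in\K
\]
with constants $\beta,L\geq0$. Then $\inf_{h\in\NN_{k,r}}\sup_\K|f-h|\leq\beta/2$.
\end{proposition}

We can now state the main theorem. Let $C_u(\K,\R)$ be the space of functions on $\K$ that are uniformly continuous w.r.t.\ $\GW{k}$. For compact $\K$ it equals $C(\K,\R)$.

\begin{theorem}[Universality for the GW distance]\label{thm:main}\leavevmode
\begin{enumerate}
\item Let $k\in\N\cup\{\infty\}$, and let $\K\subseteq\M$ be totally bounded w.r.t.\ $\GW{k}$. Then, in the uniform norm on $\K$,
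\[
\overline{\textstyle\bigcup_{r\geq1}\NN_{k,r}}=C_u(\K,\R).
\]
If $d_X\equiv0$ for all $\bX\in\K$, the networks of order $r=1$ are already dense.
\item There are absolute constants $c,C>0$ such that, for all $k,r\in\N$ and $D\geq2$,
\[
c\,r^{-1/D}\min\Big\{1,\frac Dr\Big\}\ \leq\ \sup_f\ \inf_{h\in\NN_{k,r}}\ \sup_{\M_D}|f-h|\ \leq\ C\,r^{-1/D}\min\Big\{1,\frac Dr\Big\}.
\]
Here $f$ ranges over the functions $\M_D\to\R$ that are $1$-Lipschitz w.r.t.\ $\GW{k}$. The lower bound remains true if $\NN_{k,r}$ is replaced by the set of all functions that agree on $r$-equivalent metric spaces.
\end{enumerate}
\end{theorem}

By Example \ref{ex:special}, the last sentence of item 1 contains \cite[Theorem 4.3]{CLMWW}. Item 2 shows that the order has to grow in general. For $\varepsilon$ below an absolute constant, the order needed for accuracy $\varepsilon$ on $\M_D$ is
\[
\Theta\big((D/\varepsilon)^{D/(D+1)}\big),
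\]
whatever the depth, the label dimension and the number of states.

\begin{remark}
The lower bound uses only metric spaces, so item 2 also holds for finite metric measure spaces with the classical GW distance. Since $\epsilon(r+1,D)\asymp\epsilon(r,D)$, no architecture bounded by the $r$-dimensional WL test improves on $\NN_{k,r}$ by more than a constant factor.
\end{remark}

\section{Relationship with the GW distance}\label{sec:GW}
The positive statements of Theorem \ref{thm:main} come from two converses to Proposition \ref{prop:lower}.

\subsection{Convergence to the GW distance}
\begin{theorem}\label{thm:conv}
Let $r,M\geq2$. Suppose that $\bX,\bY\in\M$ have diameter at most $1$, and that each is a union of at most $M$ sets of diameter at most $r^{-1/2}$. Then for every $k\in\N\cup\{\infty\}$,
\[
0\leq\GW{k}(\bX,\bY)-\WL{k,r}(\bX,\bY)\leq C\,\frac{\log M\,\log r}{\sqrt r}.
\]
\end{theorem}

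One may always take $M=\max\{2,|X|,|Y|\}$, and both distances scale linearly when pseudo-distances and labels are rescaled together. Therefore $\WL{k,r}\to\GW{k}$ pointwise on $\M\times\M$ as $r\to\infty$, for each $k\in\N\cup\{\infty\}$. For unlabeled chains and $k=\infty$ this reads
\[
\lim_{r\to\infty}\WL{\infty,r}=d_{\mathrm{GW}}^{\mathrm{MCMS}},
\]
which is the convergence conjectured in \cite[Section 7]{CLMWW}. On $\M_D$ one may take $M=(5\sqrt r)^D$, and the gap is at most $CD\,r^{-1/2}\log^2r$ for chains of any size.

\begin{example}[The exponent $1/2$ is optimal]\label{ex:half}
There are $\bX,\bY\in\M_2$ with three states each such that $\GW{1}(\bX,\bY)-\WL{1,r}(\bX,\bY)\geq c\,r^{-1/2}$ for all $r\geq2$.
\end{example}

\subsection{An inverse inequality}
By Example \ref{ex:half}, convergence of the distances cannot by itself give the rate \eqref{eq:rate}. However, Proposition \ref{prop:SW} allows an arbitrary factor $L$, and a polynomial factor is enough to make the additive error much smaller.

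\begin{theorem}\label{thm:inverse}
For all $k\in\N\cup\{\infty\}$, $r\in\N$, $D\geq2$ and $\bX,\bY\in\M_D$,
\[
\GW{k}(\bX,\bY)\leq r^4\,\WL{k,r}(\bX,\bY)+C\,\epsilon(r,D).
\]
\end{theorem}
The two factors of $\epsilon(r,D)$ have different origins. Its distances to about $r/2$ random anchors confine a point to a set of expected diameter $O(r^{-1/D})$. Inside this set there are only $O(D)$ bits of uncertainty per scale. A new anchor whose distance to the point is hard to predict reveals some of these bits, so only about $D$ of the remaining anchors can be of that kind. By Proposition \ref{prop:hard}, the additive term is optimal even if $r^4$ is replaced by an arbitrary factor.

\section{Conclusion and future directions}
Raising the order extends the universality of MCNNs from the WL distance to the GW distance, at a cost in order that we determined up to absolute constants. Our results do not bound the widths of the networks, and it would be useful to understand how width and order trade off. We also do not know whether the logarithms in Theorem \ref{thm:conv} can be removed. Finally, the spaces in Proposition \ref{prop:hard} are perturbed ultrametric spaces, and better rates may hold for samples from smooth manifolds.

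\appendix
\section{Extra details}
\subsection{Useful facts about couplings}
Let $\gamma\in\cpl(\mu_X,\mu_Y)$. Consider the time-inhomogeneous Markov chains on $X\times Y$ that start from $\gamma$ and whose transitions out of each $(x,y)$ belong to $\cpl(m_x^X,m_y^Y)$. Let $\cpl_k(\gamma)$ be the set of their laws at time $k$. In the notation of \cite{CLMWW}, these are the measures $\nu^{(k)}_{\bullet,\bullet}\odot\gamma$. The next lemma is essentially contained in \cite[Appendix A.2]{CLMWW}.

\begin{lemma}\label{lm:T}\leavevmode
\begin{enumerate}
\item $T$ is monotone, and $T(\alpha c+\beta)=\alpha Tc+\beta$ for constants $\alpha\geq0$ and $\beta$. Hence $\|T^kc-T^kc'\|_\infty\leq\|c-c'\|_\infty$.
\item $\cpl_k(\gamma)\subseteq\cpl(\mu_X,\mu_Y)$ and $\gamma(T^kc)=\min_{\gamma'\in\cpl_k(\gamma)}\gamma'(c)$.
\item If $c(x,y)=d_Z(\ell(x),\ell'(y))$, then $(T^kc)(x,y)=\dW\big(\mathfrak l^{(k)}_{(\mX,\ell)}(x),\mathfrak l^{(k)}_{(\mY,\ell')}(y)\big)$.
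\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is clear from the definition. The inclusion in item 2 follows from stationarity. Along any of the chains above, the expectation of $T^{k-i}c$ at time $i$ is nondecreasing in $i$. It is constant if step $i+1$ uses the minimizers defining $T(T^{k-i-1}c)$. This proves item 2. Item 3 follows from \eqref{eq:push} by induction on $k$.
\end{proof}

Fix a minimizer in \eqref{eq:V2} for each $\bp$. An \emph{optimal sequence} is the random sequence $p_1,\dots,p_r$ in which the conditional law $\gamma_i$ of $p_i$, given the past, is the minimizer for $(p_1,\dots,p_{i-1})$. By \eqref{eq:V1} and \eqref{eq:V2},
\begin{equation}\label{eq:optseq}
\WL{k,r}(\bX,\bY)=\E\,V(p_1,\dots,p_r)=\frac1r\sum_{j=1}^r\E\,(T^kc_j)(p_j).
\end{equation}
Every $\gamma_i$ has first marginal $\mu_X$, so the $X$-coordinates of $p_1,\dots,p_r$ are i.i.d.\ with law $\mu_X$.

\subsection{A maximal inequality}
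\begin{lemma}\label{lm:max}
Let $p_1,\dots,p_n$ be random points of a finite set, and let $\gamma_i$ be the law of $p_i$ given $p_1,\dots,p_{i-1}$. Put $\hat\gamma=\frac1n\sum_i\delta_{p_i}$ and $\bar\gamma=\frac1n\sum_i\gamma_i$. If $\mathcal F$ is a deterministic family of at most $N$ functions with values in $[-\beta,\beta]$, then
\[
\E\max_{g\in\mathcal F}|(\bar\gamma-\hat\gamma)(g)|\leq\beta\sqrt{2\log(2N)/n}.
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma, applied conditionally $n$ times, gives $\E e^{\pm u(\bar\gamma-\hat\gamma)(g)}\leq e^{u^2\beta^2/(2n)}$ for $u>0$. By Jensen's inequality the expected maximum is at most $u^{-1}\log(2N)+u\beta^2/(2n)$. Now minimize over $u$.
\end{proof}

\section{Proofs}
\subsection{Proofs from Section \ref{sec:pre}}
\subsubsection{Proof of Proposition \ref{prop:pseudo}}
It suffices to treat finite $k$. Symmetry is clear, and diagonal couplings give $\GW{k}(\bX,\bX)=0$. Given $\bX,\bY,\mathbf Z\in\M$, glue optimal couplings $\gamma_1\in\cpl(\mu_X,\mu_Y)$ and $\gamma_2\in\cpl(\mu_Y,\mu_Z)$ into a measure $\pi$ on $X\times Y\times Z$. Let $\gamma_3$ be its marginal on $X\times Z$. The triangle inequality gives the case $i=0$ of
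\[
(T^ic_{\gamma_3})(x,z)\leq(T^ic_{\gamma_1})(x,y)+(T^ic_{\gamma_2})(y,z)\qquad\text{for all }x,y,z.
\]
To pass from $i$ to $i+1$, glue the minimizers in $\cpl(m^X_x,m^Y_y)$ and $\cpl(m^Y_y,m^Z_z)$ and integrate. Integrating the case $i=k$ against $\pi$ finishes the proof.\qed

\subsection{Proofs from Section \ref{sec:WL}}
\subsubsection{Proof of Proposition \ref{prop:lower}}
Let $k$ be finite. Choose $\gamma$ and $\gamma'\in\cpl_k(\gamma)$ with $\GW{k}(\bX,\bY)=\gamma'(c_\gamma)$, and let $p_1,\dots,p_r$ be i.i.d.\ with law $\gamma$. By \eqref{eq:V2}, $V(\emptyset)\leq\E\,V(p_1,\dots,p_r)$. Since $c_j$ is independent of $p_j$ and $\E c_j\leq c_\gamma$,
\[
\E\,(T^kc_j)(p_j)=\E\,\gamma(T^kc_j)\leq\E\,\gamma'(c_j)\leq\gamma'(c_\gamma).
\]
Now use \eqref{eq:V1}. The case $k=\infty$ follows by taking suprema.\qed

\subsubsection{Proof of Proposition \ref{prop:hard}}
We perturb an ultrametric, at its smallest scale, by two graphs that encode linear systems over $\F_2$. Hiding such systems from the WL test is the idea of Cai, F\"urer and Immerman \cite{CFI}, and versions with large edit distance appear in \cite{OWWZ,DGNN}; see also \cite{Edit}. The closure argument in Claim \ref{cl:equiv} is a standard use of expansion.

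\paragraph{The base graph.}
Let $t$ be the largest power of two with $t\leq\min\{D,r\}$, and let $R$ be the smallest power of two with $R\geq2^{27}r$. Put
\[
q:=2^{26},\qquad\Delta:=qt,\qquad n:=2^{-6}\Delta,\qquad s:=2^{-10}\Delta.
\]
For each $j\geq0$ there is a simple $q$-regular graph on $2^{j+1}q$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{q-1}$. These are the iterated $2$-lifts of $K_{q,q}$ constructed in \cite[Theorem 5.5]{MSS}. As $R/t\geq2q$, there is such a graph on $R/t$ vertices. Replace each vertex by $t$ copies and each edge by $K_{t,t}$. We obtain a simple $\Delta$-regular graph $(B,E)$ with $|B|=R$ and second largest eigenvalue at most $2t\sqrt q=2^{-12}\Delta$. The number $e(S)$ of edges inside $S\subseteq B$ therefore satisfies $2e(S)\leq(\Delta|S|/R+2^{-12}\Delta)|S|$. In particular,
\begin{equation}\label{eq:sparse}
|S|\leq2^{-12}R\quad\Longrightarrow\quad 2e(S)\leq\tfrac s2|S|.
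\end{equation}
Since $\sum_{i<s}\binom\Delta i\leq(e\Delta/s)^s<2^{16s}=2^n$, a greedy choice produces $\Delta$ vectors in $\F_2^n$ any $s$ of which are linearly independent. For each $i\in B$, index these vectors as $\xi_{ij}$, where $j$ runs over the neighbors of $i$.

\paragraph{The metric spaces.}
Let $W:=B\times\F_2^n$. For $b\in\F_2^E$, let $A_b:W\times W\to\{0,1\}$ be the adjacency matrix given by
\[
A_b((i,u),(j,v))=1\iff ij\in E\ \text{ and }\ \langle\xi_{ij},u\rangle+\langle\xi_{ji},v\rangle=b_{ij}.
\]
Write each $(i,u)\in W$ as a binary word of length $L:=\log_2R+n$, with the digits of $i$ first. If distinct words $x,x'$ first differ in position $l$, put $\rho(x,x'):=2^{-\lceil l/D\rceil}$. This is an ultrametric whose values are integer multiples of $\delta:=2^{-\lceil L/D\rceil}$. Define
\[
d_b:=\rho+\tfrac\delta2A_b.
\]

\begin{claim}
For every $b$, $(W,d_b)$ is a metric space that belongs to $\M_D$.
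\end{claim}
\begin{proof}
For distinct $x,x',x''$ we have
$d_b(x,x'')\leq\max\{\rho(x,x'),\rho(x',x'')\}+\delta/2\leq\rho(x,x')+\rho(x',x'')$. So $d_b$ is a metric, and $\rho\leq d_b\leq\frac32\rho\leq1$.

Let $\sigma\leq\lambda$, and let $l\leq l'$ be the least positive integers with $2^{-l}\leq\lambda$ and $\frac32 2^{-l'}\leq\sigma$. The words in a set of diameter at most $\lambda$ agree in all positions up to $(l-1)D$. Grouping them by the positions up to $(l'-1)D$ gives at most $2^{(l'-l)D}$ sets of diameter at most $\sigma$. If $l'=1$ this is a single set. Otherwise $2^{l'}<3/\sigma$, and so $2^{l'-l}\leq3\lambda/\sigma$.
\end{proof}

\begin{claim}\label{cl:equiv}
For every $b$, the spaces $(W,d_0)$ and $(W,d_b)$ are $r$-equivalent.
\end{claim}
\begin{proof}
A \emph{solution} on $S\subseteq B$ is a map $\tau:S\to\F_2^n$ with $\langle\xi_{ij},\tau_i\rangle+\langle\xi_{ji},\tau_j\rangle=b_{ij}$ for all edges $ij$ inside $S$. The map $(i,u)\mapsto(i,u+\tau_i)$ on $S\times\F_2^n$ then preserves $\rho$ and carries $A_0$ to $A_b$. Hence it carries $d_0$ to $d_b$.

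Call $S$ \emph{closed} if every vertex outside $S$ has at most $s/2$ neighbors in $S$. Intersections of closed sets are closed. So each $S$ has a smallest closed superset $\overline S$, obtained by repeatedly adding a vertex that violates the condition. If $|S|\leq r$, then $|\overline S|\leq2|S|$. Indeed, the empty set is closed, and for nonempty $S$ the first $|S|$ additions would produce $2|S|\leq2^{-12}R$ vertices spanning more than $s|S|/2$ edges, contrary to \eqref{eq:sparse}.

A solution on a closed set $S$ extends to any $S'\supseteq S$ with $|S'|\leq2r$. To see this, repeatedly remove a vertex of minimum degree from $S'\setminus S$ and reverse the order. By \eqref{eq:sparse}, each vertex then has at most $s/2$ earlier neighbors in $S'\setminus S$. It also has at most $s/2$ neighbors in $S$. Thus each new value $\tau_i$ must satisfy at most $s$ linear equations with independent coefficient vectors, which is possible.

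Let $\mathcal W$ consist of all tuples of at most $r$ pairs $\big((i_l,u_l),(i_l,u_l+\tau_{i_l})\big)$, where $\tau$ is a solution on the closure of the set $I$ of indices $i_l$. Items 1 and 2 of Definition \ref{def:equiv} hold. For item 3, extend $\tau$, for each $i\in B$, to a solution $\tau^i$ on $\overline{I\cup\{i\}}$, and take $\phi(i,u):=(i,u+\tau^i_i)$.
\end{proof}

\begin{claim}\label{cl:far}
There is $b\in\F_2^E$ such that every coupling $\gamma$ of the uniform measure on $W$ with itself satisfies
\[
\iint|A_0(x,x')-A_b(y,y')|\,\gamma(dx\times dy)\,\gamma(dx'\times dy')\geq\frac{\Delta}{32R}.
\]
\end{claim}
\begin{proof}
We count the vectors $b$ for which some $\gamma$ violates the inequality. Given such $b$ and $\gamma$, draw $(x_i,y_i)$, independently for each $i\in B$, from $\gamma$ conditioned on $y\in\{i\}\times\F_2^n$. Each of these events has probability $1/R$. So the expected number of edges $ij\in E$ with $A_0(x_i,x_j)\neq A_b(y_i,y_j)$ is at most $\frac{R^2}2\cdot\frac\Delta{32R}=|E|/32$. Fix an outcome with at most this many such edges, and write $x_i=(\chi(i),v_i)$ and $y_i=(i,u_i)$.

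Let $E':=\{ij\in E:\chi(i)\chi(j)\in E\}$. Note that $A_0(x_i,x_j)=0$ for $ij\in E\setminus E'$. Let $U$ be the union of the components of $(B,E')$ that have more than $2^{-12}R$ vertices. There are fewer than $2^{12}$ of them. By \eqref{eq:sparse}, the other components contain at most $sR/4=2^{-11}|E|$ edges in total.

Call $\big(U,\chi|_U,(u_i)_{i\in B},(v_i)_{i\in B}\big)$ the \emph{record} of $b$. For $ij\in E$, the record determines the number $\alpha_{ij}$ that equals $A_0(x_i,x_j)$ if $i,j\in U$ and $0$ otherwise. We have $\alpha_{ij}=A_b(y_i,y_j)$ for all but $(2^{-5}+2^{-11})|E|\leq|E|/16$ edges. Moreover, in $\F_2$,
\[
b_{ij}=\langle\xi_{ij},u_i\rangle+\langle\xi_{ji},u_j\rangle+1+A_b(y_i,y_j).
\]
So the record confines $b$ to a Hamming ball of radius $|E|/16$. Such a ball has at most $(16e)^{|E|/16}\leq2^{|E|/2}$ elements.

To count the records, choose a rooted spanning tree in each component of $(B,E')$ inside $U$. A vertex $i$ lies outside $U$, or is a root, or has one of its $\Delta$ neighbors $j$ as its parent. In the last case $\chi(i)$ is one of the $\Delta$ neighbors of $\chi(j)$. The images of the roots can be chosen in at most $R^{2^{12}}$ ways. Hence the number of records is at most
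\[
(2+\Delta^2)^R\,R^{2^{12}}\,2^{2nR}\leq2^{R(3\log_2\Delta+2^{12}+\Delta/32)}\leq2^{R\Delta/16}=2^{|E|/8},
\]
where we used $\Delta\geq2^{26}$. Thus at most $2^{5|E|/8}<2^{|E|}$ vectors $b$ fail.
\end{proof}

Take $\bX=(W,d_0)$ and $\bY=(W,d_b)$ with $b$ as in Claim \ref{cl:far}. Since $\rho$ takes values in $\delta\mathbb Z$,
\[
|d_0(x,x')-d_b(y,y')|\geq\tfrac\delta2|A_0(x,x')-A_b(y,y')|.
\]
By Example \ref{ex:special}, $\GW{k}(\bX,\bY)\geq\delta\Delta/(64R)$ for all $k$. Finally, $R<2^{28}r$, $t>\frac12\min\{D,r\}$ and $n\leq2^{20}D$. These give
\[
\frac\Delta R\geq\frac18\min\Big\{1,\frac Dr\Big\},\qquad \delta\geq\tfrac12R^{-1/D}2^{-n/D}\geq c\,r^{-1/D},
\]
and the proposition follows.\qed

\subsection{Proofs from Section \ref{sec:NN}}
\subsubsection{Proof of Proposition \ref{prop:SW}}
We define \emph{features} successively on the spaces $Z_r,\prob(Z_r),\dots,\prob^{\circ k}(Z_r),\Sp_r,\dots,\Sp_0$.
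\begin{itemize}
\item On $Z_r$, the only feature is the identity.
\item On $\prob(S)$, where $S$ is the preceding space, the features are the maps $\alpha\mapsto\int\varphi\circ\Phi\,d\alpha$. Here $\Phi$ is a feature on $S$ and $\varphi$ is a Lipschitz map between Euclidean spaces.
\item On $\Sp_r$, the features are the maps $\Phi\times\cdots\times\Phi$, where $\Phi$ is a feature on $\prob^{\circ k}(Z_r)$.
\end{itemize}
By induction, features are Lipschitz. Comparing definitions, $\NN_{k,r}$ is exactly the set of functions $\psi\circ\Phi\circ\mathfrak L_{k,r}$ with $\Phi$ a feature on $\Sp_0$ and $\psi$ continuous. This proves the first assertion.

Any two features on the same space are coordinate projections of a third, obtained by running their layers in parallel. Therefore the functions $\psi\circ\Phi$ form a subalgebra $\mathcal A$ of $C(\Sp_0,\R)$ that contains the constants.

We show by induction that on each of the spaces above, countably many features separate points. This is clear for $Z_r$, and it passes from $\prob^{\circ k}(Z_r)$ to $\Sp_r$. Suppose that $\Phi_1,\Phi_2,\dots$ separate the points of $S$. We may assume that each is a projection of the next. An injective Borel map between Polish spaces is a Borel isomorphism onto its image \cite[Corollary 15.2]{Kechris}, so the $\Phi_i$ generate the Borel $\sigma$-algebra of $S$. Hence $\alpha\in\prob(S)$ is determined by the measures $(\Phi_i)_\#\alpha$. Each of these is determined by the integrals of the sines and cosines of linear forms with rational coefficients. These integrals are countably many features on $\prob(S)$, which completes the induction. In particular $\mathcal A$ separates the points of $\Sp_0$.

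Now let $\K$ and $f$ be as in the statement. The hypothesis implies that $f$ is bounded. The function
\[
\tilde f(\tau):=\inf_{\bY\in\K}\big\{f(\bY)+L\,\dW(\tau,\mathfrak L_{k,r}(\bY))\big\}
\]
is Lipschitz on $\Sp_0$ and satisfies $f-\beta\leq\tilde f\circ\mathfrak L_{k,r}\leq f$ on $\K$. As $\Sp_0$ is complete, the closure of $\mathfrak L_{k,r}(\K)$ is compact. On this closure, the Stone-Weierstrass theorem shows that $\tilde f+\beta/2$ is a uniform limit of elements of $\mathcal A$.\qed

\subsubsection{Proof of Theorem \ref{thm:main}}
We use Theorems \ref{thm:conv} and \ref{thm:inverse}, whose proofs below do not involve networks.

\paragraph{Item 1.} First let $k$ be finite. By Proposition \ref{prop:lower}, $\mathfrak L_{k,r}$ is $1$-Lipschitz, so $\mathfrak L_{k,r}(\K)$ has compact closure. By Proposition \ref{prop:SW}, every network is then uniformly continuous on $\K$, and so is every uniform limit of networks.

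Conversely, let $f\in C_u(\K,\R)$ and $\varepsilon>0$. Since $\K$ is totally bounded, $f$ is bounded. Hence there is $L>0$ with $|f(\bX)-f(\bY)|\leq\varepsilon+L\,\GW{k}(\bX,\bY)$ on $\K$. Put $\delta:=\varepsilon/(5L)$ and choose a finite $\delta$-net of $\K$. By Theorem \ref{thm:conv}, there is $r$ such that $\GW{k}\leq\WL{k,r}+\delta$ on all pairs of net points. The triangle inequality and Proposition \ref{prop:lower} give $\GW{k}\leq\WL{k,r}+5\delta$ on $\K\times\K$. Now Proposition \ref{prop:SW}, with $\beta=2\varepsilon$, shows that the distance from $f$ to $\NN_{k,r}$ is at most $\varepsilon$. If all pseudo-distances vanish, then $\GW{k}=\WL{k,1}$ on $\K$ and we may take $r=1$.

For $k=\infty$, choose $K$ and $r$ such that $\GW{\infty}\leq\max_{l\leq K}\WL{l,r}+\delta$ on the net. Replace $\mathfrak L_{k,r}$ by the $1$-Lipschitz map $(\mathfrak L_{l,r})_{l\leq K}$ into the product of the corresponding spaces $\Sp_0$, with the maximum metric. Continuous functions of finitely many elements of the $K$ algebras $\mathcal A$ form a unital algebra that separates the points of this product, and they correspond to elements of $\NN_{\infty,r}$. So the last paragraph of the preceding proof and the argument above apply unchanged.

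\paragraph{Item 2.} For $\bX\in\M_D$, all labels $\ell_X^{a,j}$ take values in the compact set $[0,1]^{d+r}$. Hence $\mathfrak L_{k,r}(\M_D)$ lies in a compact subset of $\Sp_0$. By Theorem \ref{thm:inverse}, each $1$-Lipschitz $f$ satisfies the hypothesis of Proposition \ref{prop:SW} with $L=r^4$ and $\beta=C\epsilon(r,D)$. This is the upper bound.

For the lower bound, take $\bX,\bY$ from Proposition \ref{prop:hard} and $f:=\GW{k}(\bX,\cdot)$. Any function $h$ with $h(\bX)=h(\bY)$ differs from $f$ by at least $\frac12\GW{k}(\bX,\bY)$ at one of these two points. This includes every $h\in\NN_{k,r}$, because $\mathfrak L_{k,r}(\bX)=\mathfrak L_{k,r}(\bY)$.\qed

\subsection{Proofs from Section \ref{sec:GW}}
The bounds in both theorems do not depend on $k$, so we may assume that $k$ is finite.

\subsubsection{Proof of Theorem \ref{thm:conv}}
The first inequality is Proposition \ref{prop:lower}. For the second, let $p_1,\dots,p_r$ be an optimal sequence, and define $\hat\gamma$ and $\bar\gamma$ as in Lemma \ref{lm:max}. Write $g_\pi:=T^kc_\pi$. By Lemma \ref{lm:T},
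\begin{equation}\label{eq:contract}
\|g_\pi-g_{\pi'}\|_\infty\leq\|c_\pi-c_{\pi'}\|_\infty .
\end{equation}
Since $c_j\geq c_{\hat\gamma}-1/r$, we have $V(p_1,\dots,p_r)\geq\hat\gamma(g_{\hat\gamma})-1/r$. Since $\bar\gamma\in\cpl(\mu_X,\mu_Y)$, we have $\GW{k}(\bX,\bY)\leq\bar\gamma(g_{\bar\gamma})$. With \eqref{eq:optseq} and \eqref{eq:contract}, this gives
\begin{equation}\label{eq:gap}
\GW{k}(\bX,\bY)-\WL{k,r}(\bX,\bY)\leq\frac1r+\E\|c_{\bar\gamma}-c_{\hat\gamma}\|_\infty+\E\sup_{\pi\in\prob(X\times Y)}(\bar\gamma-\hat\gamma)(g_\pi).
\end{equation}

Put $\sigma:=r^{-1/2}$ and $\Lambda:=\sqrt{2\log(2M^2)}\geq1$. There are a set $S_0\subseteq X\times Y$ with $|S_0|\leq M^2$ and a map $p\mapsto\tilde p\in S_0$ that moves each coordinate by at most $\sigma$. Applying this map to one argument changes $\Gamma$ by at most $2\sigma$. Lemma \ref{lm:max}, for the functions $\Gamma(\cdot,p)$ with $p\in S_0$, therefore gives
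\begin{equation}\label{eq:emp}
\E\|c_{\bar\gamma}-c_{\hat\gamma}\|_\infty\leq4\sigma+\Lambda r^{-1/2}.
\end{equation}

We bound the last term of \eqref{eq:gap} by Maurey's sampling argument and chaining (see \cite{Vershynin}). Let $J:=\lfloor\log_4r\rfloor$, so that $\sigma\leq2^{-J}<2\sigma$. Fix $\pi$ and $0\leq j\leq J$. Apply the argument for \eqref{eq:emp} to $4^j$ independent samples from $\pi$, and then move the samples into $S_0$. This shows that some empirical measure $\pi_j$ of $4^j$ points of $S_0$ satisfies
\[
\|g_\pi-g_{\pi_j}\|_\infty\leq\|c_\pi-c_{\pi_j}\|_\infty\leq6\sigma+\Lambda2^{-j}\leq7\Lambda2^{-j}.
\]
With $g_*:=T^kc_\ell$, write
\[
g_\pi=g_*+(g_{\pi_0}-g_*)+\sum_{j=1}^J(g_{\pi_j}-g_{\pi_{j-1}})+(g_\pi-g_{\pi_J}).
\]
We bound the contribution of each term to the expected supremum.
\begin{itemize}
\item The function $g_*$ is deterministic, so $\E(\bar\gamma-\hat\gamma)(g_*)=0$.
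\item The function $g_{\pi_0}-g_*$ is bounded by $1$ and has at most $M^2$ possible values. By Lemma \ref{lm:max} it contributes at most $\Lambda r^{-1/2}$.
\item The $j$th difference is bounded by $21\Lambda2^{-j}$ and has at most $M^{4\cdot4^j}$ possible values. It contributes at most $21\Lambda2^{-j}\cdot\sqrt2\,2^j\Lambda r^{-1/2}\leq30\Lambda^2r^{-1/2}$.
\item The remainder contributes at most $14\Lambda2^{-J}\leq28\Lambda r^{-1/2}$.
\end{itemize}
So the right side of \eqref{eq:gap} is at most $C\Lambda^2(J+1)r^{-1/2}$, as required.\qed

\subsubsection{Proof of the statement in Example \ref{ex:half}}
Both chains have states $\{0,1,2\}$, stationary distribution $\mu=(\frac12,\frac14,\frac14)$, and kernel $m_0=\mu$, $m_1=\delta_0$, $m_2=\frac12(\delta_1+\delta_2)$. State $0$ has label $0$, and states $1,2$ have the first basis vector of $\R^d$ as their label. Place the states on the real line at $(0,\frac15,\frac25)$ for $\bX$, and at $(0,\frac25,\frac15)$ for $\bY$. Let $\iota$ be the diagonal coupling, and let $\kappa$ be the coupling that exchanges $1$ and $2$.

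Direct computation gives $c_\iota=\frac1{10}$ on the five pairs with equal labels. On the other pairs $c_\iota\geq c_\ell=1$. Hence $c_\iota\geq\frac1{10}+\frac9{10}c_\ell$. Let a coupling $\gamma$ have mass $\beta$ off the diagonal. Its total variation distance to $\iota$ is $\beta$, and $0\le\Gamma\leq\frac25$, so $c_\gamma\geq c_\iota-\frac25\beta$. Also $(Tc_\ell)(x,y)=|m_x(0)-m_y(0)|\geq\frac12$ for $x\neq y$. Therefore
\[
\gamma(Tc_\gamma)\geq\tfrac1{10}+\tfrac9{20}\beta-\tfrac25\beta\geq\tfrac1{10},
\]
and $\GW{1}(\bX,\bY)\geq\frac1{10}$.

Now let $p_1,\dots,p_r$ be i.i.d.\ with law $\iota$. Every $m_x$ is invariant under exchanging $1$ and $2$, so $\iota,\kappa\in\cpl_1(\iota)$. As in the proof of Proposition \ref{prop:lower}, $\WL{1,r}(\bX,\bY)\leq\E\min\{\iota(c_r),\kappa(c_r)\}$. Both terms of the minimum have mean $\frac{r-1}{10r}$. Their difference is $\frac1{10r}\sum_{i<r}\zeta_i$, where $\zeta_i=1$ if $p_i=(0,0)$ and $\zeta_i=-1$ otherwise. The $\zeta_i$ are independent uniform signs, so
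\[
\WL{1,r}(\bX,\bY)\leq\frac1{10}-\frac1{20r}\,\E\Big|\sum_{i<r}\zeta_i\Big|\leq\frac1{10}-\frac c{\sqrt r}.\tag*{\qed}
\]

\subsubsection{Proof of Theorem \ref{thm:inverse}}
We first show that the distances from a point to random anchors predict its distance to a new point, through a rule that is stable under perturbations. The proof adapts to metric spaces the entropy argument used in correlation rounding \cite{RT}.

\begin{lemma}\label{lm:decode}
Let $\bX\in\M_D$, $t\in\N$ and $\eta>0$. For $a\in X^{2t}$ put $P_a(w):=(d_X(a_j,w))_{j\leq2t}$. There are functions $g_a:X\times\R^{2t}\to[0,1]$ with
\[
|g_a(z,u)-g_a(z,u')|\leq\|u-u'\|_1/\eta
\]
such that, if $a_1,\dots,a_{2t},z,w$ are i.i.d.\ with law $\mu_X$, then
\[
\E\,\big|d_X(z,w)-g_a(z,P_a(w))\big|\leq3\eta+20\,t^{-1/D}\min\{1,3D/t\}.
\]
\end{lemma}
\begin{proof}
Fix a shift $s\in[0,1)$ and write $[u]:=\lfloor s+u/\eta\rfloor$ for $u\in\R$. For $t\leq i\leq2t$, let
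\[
O_i:=\big([d_X(a_j,w)]\big)_{j\leq i},\qquad A_i:=\big\{x\in X:\big([d_X(a_j,x)]\big)_{j\leq i}=O_i\big\}.
\]
Given $a$ and $O_i$, the point $w$ has law $\mu_X(\cdot\mid A_i)$. Let $w_i'$ be a fresh sample from this law, and put $e_i:=|d_X(z,w)-d_X(z,w_i')|$.

\emph{Step 1: locating $w$.} Each $x\in A_t$ satisfies $d_X(a_j,x)\leq d_X(a_j,w)+\eta$ for $j\leq t$. Hence $\diam A_t\leq2\min_{j\leq t}d_X(a_j,w)+2\eta$. For $0<\sigma\leq1$, partition $X$ into at most $(5/\sigma)^D$ sets $S$ of diameter at most $\sigma$. Then
\[
\mathbb P\Big(\min_{j\leq t}d_X(a_j,w)>\sigma\Big)\leq\sum_S\mu_X(S)(1-\mu_X(S))^t\leq\frac{(5/\sigma)^D}t.
\]
The integral of $\min\{1,(5/\sigma)^D/t\}$ over $\sigma>0$ is $\frac D{D-1}\,5t^{-1/D}\leq10t^{-1/D}$. Thus
\begin{equation}\label{eq:diam}
\E\diam A_t\leq20\,t^{-1/D}+2\eta.
\end{equation}

\emph{Step 2: the entropy bound.} Throughout this step we condition on $a_1,\dots,a_t$ and $O_t$. This fixes $A_t$ and $\lambda:=\diam A_t$. We claim that
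\begin{equation}\label{eq:entropy}
\frac1t\sum_{i=t}^{2t-1}\E\,e_i\leq\eta+\lambda\min\{1,3D/t\}.
\end{equation}
Since $e_i\leq\lambda$, we may assume $\lambda>0$ and need only prove the bound with $3D/t$. Let $0<\sigma\leq\lambda$. Partition $A_t$ into at most $(5\lambda/\sigma)^D$ sets of diameter at most $\sigma$, and let $Q(x)$ be the part containing $x$.

Let $t\leq i<2t$, and for the moment condition also on $a$ and $O_i$. The pair $(Q(w),[d_X(a_{i+1},w)])$ always lies in
\[
\mathcal S:=\{(Q(x),[d_X(a_{i+1},x)]):x\in A_t\}.
\]
The product of its marginals is the law of $(Q(w),[d_X(a_{i+1},w'_i)])$. This second pair can lie in $\mathcal S$ only if $|d_X(a_{i+1},w)-d_X(a_{i+1},w_i')|\leq\sigma+\eta$. Let $\beta$ be the probability that this inequality fails. Mutual information is the relative entropy of the joint law w.r.t.\ the product of its marginals. By the data processing inequality for the indicator of $\mathcal S$, it is at least $-\log(1-\beta)\geq\beta$.

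Now average over $a$ and $O_i$. The anchor $a_{i+1}$ is independent of $(w,w_i')$ and has law $\mu_X$, just like $z$. Therefore
\[
\mathbb P(e_i>\sigma+\eta)\leq I\big(Q(w);O_{i+1}\mid a,O_i\big).
\]
By the chain rule, the sum of the right sides over $t\leq i<2t$ is at most the entropy of $Q(w)$, which is at most $D\log(5\lambda/\sigma)$. Consequently
\[
\sum_{i=t}^{2t-1}\E\,e_i\leq t\eta+\int_0^\lambda D\log(5\lambda/\sigma)\,d\sigma=t\eta+D\lambda(1+\log5)\leq t\eta+3D\lambda.
\]
This proves \eqref{eq:entropy}.

\emph{Step 3: the prediction rule.} Let $g_{a,s,i}(z,u)$ be the $\mu_X$-average of $d_X(z,\cdot)$ over the set $\{x:[d_X(a_j,x)]=[u_j]\text{ for all }j\leq i\}$, or $0$ if this set is empty. By Jensen's inequality, $\E|d_X(z,w)-g_{a,s,i}(z,P_a(w))|\leq\E\,e_i$.

Let $g_a$ be the average of $g_{a,s,i}$ over $s\in[0,1)$ and $t\leq i<2t$. The error bound follows from \eqref{eq:diam} and \eqref{eq:entropy}, which hold for every $s$. The set of shifts $s$ with $[u_j]\neq[u_j']$ has measure at most $|u_j-u_j'|/\eta$. As $0\leq g_{a,s,i}\leq1$, a union bound over $j$ gives the Lipschitz estimate.
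\end{proof}

We now prove the theorem. Let $p_i=(a_i,b_i)$, $1\leq i\leq r$, be an optimal sequence. The law of each $p_j$ is a coupling, $c_j\geq c_\ell$, and $c_\gamma\leq c_\ell+1$ for all $\gamma$. So \eqref{eq:optseq} gives $\GW{k}(\bX,\bY)\leq\WL{k,r}(\bX,\bY)+1$. This settles the case $r\leq3$, where $\epsilon(r,D)\geq1/3$.

Let $r\geq4$. Apply Lemma \ref{lm:decode} with $t:=\lfloor(r-2)/2\rfloor\geq r/5$ and $\eta:=r^{-2}$. Condition on $p_1,\dots,p_{r-2}$, and write $\E'$ for the conditional expectation. Put
\[
g:=g_{(a_1,\dots,a_{2t})},\qquad P(w):=(d_X(a_i,w))_{i\leq2t},\qquad P'(v):=(d_Y(b_i,v))_{i\leq2t}.
\]
We use the same rule $g$ to predict distances in both spaces. Its errors are
\[
e_X(x,w):=|d_X(x,w)-g(x,P(w))|,\qquad e_Y(x,y,v):=|d_Y(y,v)-g(x,P'(v))|.
\]
Let $\omega:=\iint e_X\,d\mu_X\,d\mu_X$ and $c_*:=c_\ell+\frac1r\sum_{i\leq r-2}\Gamma(p_i,\cdot)$. The Lipschitz estimate for $g$ gives
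\begin{equation}\label{eq:glip}
|g(x,P(w))-g(x,P'(v))|\leq r^3(c_*-c_\ell)(w,v).
\end{equation}

\paragraph{Entry $r-1$ supplies the couplings.} Let $\gamma:=\gamma_{r-1}$, and choose $\gamma'\in\cpl_k(\gamma)$ with $\gamma'(c_*)=\gamma(T^kc_*)$. Since $c_*\leq c_{r-1}$, we have $\gamma'(c_*)\leq\E'(T^kc_{r-1})(p_{r-1})$. By \eqref{eq:glip},
\[
c_\ell(w,v)+\Gamma((x,y),(w,v))\leq r^3c_*(w,v)+e_X(x,w)+e_Y(x,y,v).
\]
Integrate $(x,y)$ against $\gamma$ and $(w,v)$ against $\gamma'$. By Lemma \ref{lm:T}, this yields
\begin{equation}\label{eq:first}
\GW{k}(\bX,\bY)\leq\gamma'(c_\gamma)\leq r^3\,\E'(T^kc_{r-1})(p_{r-1})+\omega+\iint e_Y\,d\mu_Y\,d\gamma.
\end{equation}

\paragraph{Entry $r$ transfers the error from $X$ to $Y$.} Condition also on $p_{r-1}=(x,y)$. This fixes $\gamma_r$ and $c_r=c_*+\frac1r\Gamma(p_{r-1},\cdot)$. By \eqref{eq:glip}, for all $(w,v)$,
\[
e_Y(x,y,v)\leq e_X(x,w)+\Gamma(p_{r-1},(w,v))+r^3c_*(w,v)\leq e_X(x,w)+r^3c_r(w,v).
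\]
By Lemma \ref{lm:T}, some $\gamma''\in\cpl(\mu_X,\mu_Y)$ satisfies $\gamma''(c_r)=\gamma_r(T^kc_r)$. Integrate $(w,v)$ against $\gamma''$, and then $(x,y)$ against $\gamma$. We obtain
\begin{equation}\label{eq:second}
\iint e_Y\,d\mu_Y\,d\gamma\leq\omega+r^3\,\E'(T^kc_r)(p_r).
\end{equation}

Insert \eqref{eq:second} into \eqref{eq:first} and take expectations. All terms in \eqref{eq:optseq} are nonnegative, so
\[
\GW{k}(\bX,\bY)\leq r^4\,\WL{k,r}(\bX,\bY)+2\,\E\,\omega.
\]
The points $a_1,\dots,a_{2t}$ are i.i.d.\ with law $\mu_X$. Hence Lemma \ref{lm:decode} gives
\[
\E\,\omega\leq3r^{-2}+20\,(r/5)^{-1/D}\min\{1,15D/r\}\leq C\,\epsilon(r,D),
\]
where we used $r^{-2}\leq\epsilon(r,D)$. This completes the proof.\qed

\end{document}
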